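\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\Ep}{\mathrm{E}}
\renewcommand{\Pr}{\mathrm{P}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\Var}{\operatorname{Var}}

\title{A Short Proof of the Gaussian Approximation for\\ De-Biased Machine Learning with Riesz Representers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the main theorem of Chernozhukov, Newey, and Singh (2022), a non-asymptotic oracle approximation and Gaussian approximation for de-biased machine learning of global and local linear functionals. The proof bounds a single second moment: that of the entire difference between the estimator and the oracle, with the folds on which the learners fail set to zero. It needs no derivatives of the score, no separate empirical process terms, and no union bound over folds. It delivers the theorem with both numerical constants halved and for folds of arbitrary sizes. An example shows that the new constant in the oracle approximation is optimal over the learners that satisfy the rate condition.

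\medskip
\noindent\textbf{Keywords:} cross-fitting, Neyman orthogonality, Gaussian approximation
\end{abstract}

\section{Introduction}\label{sec:intro}

Average treatment effects, policy effects, and average derivatives are linear functionals of a regression, and so are their localized versions. De-biased machine learning (DML) estimates such a functional by averaging an orthogonal score \citep{newey1994,dml2018}. The score involves two learned functions, the regression and the Riesz representer, which are trained on one part of the sample and evaluated on another \citep{schick1986}.

\citet*{cns2022}, henceforth CNS, give a finite sample theory for this estimator. Their main result, the theorem of their Section~4.3, says that DML is close to an oracle that knows both functions, and is therefore approximately Gaussian. Their proof expands the score, splits the error on each fold into four random remainders, bounds the conditional moments of each, and reassembles them. The customary short argument for cross-fitting applies Chebyshev's inequality fold by fold \citep{kennedy2020,kennedy2022}. With $K$ folds, that argument loses a factor $\sqrt K$, so it does not give the theorem.

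Relative to these arguments, the proof given here has four advantages and one limitation.
\begin{enumerate}
\item There is one random remainder, and one chain of inequalities bounds its second moment. The hypotheses on the score are used only for non-random values of the nuisance parameters.
\item The proof never conditions on the event that all the learners are accurate. That event depends on every observation, so conditioning on it requires care.
\item The folds may have any sizes. The sizes cancel in the calculation, so this costs no extra step.
\item The constants $4$ and $2$ of CNS become $2$ and $1$, and the first of these cannot be lowered for general learners.
\item The tools are classical, and the original proof is elementary as well. Our contribution is a shorter route through these tools. We take the rate condition of the theorem as given, and do not revisit its verification for $\ell_1$-regularized learners.
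\end{enumerate}
Apart from basic facts about expectations, we cite only the Berry--Esseen inequality, whose constant appears in the statement of the theorem.

Section~\ref{sec:overview} defines the target and the estimator and previews the argument. Section~\ref{sec:main} states the theorem and the sharpness result. In the appendix, Section~\ref{sec:related} compares the proof with earlier ones and credits its ingredients, Section~\ref{sec:prelim} records the standard facts used, and Section~\ref{sec:proofs} contains the proofs.

\section{Overview of the target, the score, and estimation}\label{sec:overview}

\subsection{Target functional and orthogonal score}

Let $W$ have law $P$ and contain an outcome $Y$ and regressors $X$. Let $b=b(X)$ be a $p$-vector of dictionary functions, and let $\gamma\mapsto m(W,\gamma)$ be linear. Write $m(W,b)$ for the vector with entries $m(W,b_j)$. The variables $Y$, $b_j(X)$, and $m(W,b_j)$ are square integrable. Put $G=\Ep\, bb'$.

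\begin{definition}[Nuisance parameters, target, and score]
The coefficients $\beta_0$ of the best linear predictor and $\rho_0$ of the Riesz representer solve
\begin{equation}\label{eq:normal}
\Ep[b\,(Y-b'\beta_0)]=0,\qquad \Ep[m(W,b)-bb'\rho_0]=0 .
\end{equation}
The target is $\theta_0=\Ep\, m(W,b)'\beta_0$, and the score is
$$
\psi(W,\theta;\beta,\rho)=\theta-m(W,b)'\beta-\rho'b\,(Y-b'\beta).
$$
\end{definition}

If $G$ is singular, CNS select solutions of minimal $\ell_1$ norm; any solutions will do here. Set
$$
\psi_0(W)=\psi(W,\theta_0;\beta_0,\rho_0),\qquad \sigma=\|\psi_0\|_{P,2}\in(0,\infty),\qquad \kappa=\|\psi_0\|_{P,3}.
$$
By (\ref{eq:normal}), $\Ep\psi_0(W)=0$. All these objects may depend on the sample size. In particular $\sigma$ may diverge, as it does for local functionals.

\subsection{Estimators}

Let $W_1,\dots,W_n$ be i.i.d.\ copies of $W$. Partition $\{1,\dots,n\}$ into $K\geq2$ nonempty folds $I_1,\dots,I_K$, with sizes $n_k=|I_k|$ and weights $w_k=n_k/n$. Let $\mathbb{E}_{I_k}$ denote the sample average over $I_k$.

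\begin{definition}[DML and oracle estimators]
For each $k$, let $(\hat\beta_k,\hat\rho_k)$ be a measurable function of $(W_i)_{i\notin I_k}$. The DML estimator and the oracle estimator are
$$
\hat\theta=\sum_{k=1}^K w_k\,\mathbb{E}_{I_k}\big[m(W,b)'\hat\beta_k+\hat\rho_k'b\,(Y-b'\hat\beta_k)\big],
\qquad
\bar\theta=\theta_0-\frac1n\sum_{i=1}^n\psi_0(W_i).
$$
\end{definition}

The generalized Dantzig selectors of CNS are one choice of $(\hat\beta_k,\hat\rho_k)$.

\subsection{Informal preview of the argument}

The difference $\hat\theta-\bar\theta$ is a weighted average of $K$ sample means. The $k$th is the mean over $I_k$ of a function chosen independently of $I_k$. If that function always has expectation at most $a$ in absolute value and standard deviation at most $\tau$, then the sample mean has second moment at most $a^2+\tau^2/n_k$. By convexity, however the $K$ sample means depend on one another, their weighted average has second moment at most
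$$
\sum_{k=1}^K \frac{n_k}{n}\Big(a^2+\frac{\tau^2}{n_k}\Big)=a^2+\frac{K\tau^2}{n}.
$$
The rate condition of CNS bounds this number, and Markov's inequality is then applied once.

\section{Estimation and inference under the rate condition}\label{sec:main}

\subsection{Properties of DML: Main result}

The hypotheses are those of CNS. Given numbers $r_1,r_2,r_3\geq0$ and convex parameter sets $T_\beta,T_\rho\subset\mathbb{R}^p$, the guarantee set is
$$
\mathsf S=\Big\{(u,v):\ \sqrt{u'Gu}\leq r_1,\ \ \sqrt{v'Gv}\leq\sigma r_2,\ \ |u'Gv|\leq\sigma r_3,\ \ \beta_0+u\in T_\beta,\ \ \rho_0+v\in T_\rho\Big\}.
$$
Write $\sd$ for standard deviation. Let $\mu<\infty$ be such that, for all $(u,v)\in\mathsf S$,
\begin{equation}\label{eq:mu}
\begin{aligned}
\sd\big([m(W,b)-bb'\rho_0]'u\big)&\leq\mu\sigma\sqrt{u'Gu},\\
\sd\big((Y-b'\beta_0)\,b'v\big)&\leq\mu\sqrt{v'Gv},\\
\sd\big(u'bb'v\big)&\leq\mu\big(\sqrt{u'Gu}+\sqrt{v'Gv}\big).
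\end{aligned}
\end{equation}
The rate condition is as follows.

\begin{itemize}
\item[R$(\delta)$] \textit{The errors $\hat\xi_k:=(\hat\beta_k-\beta_0,\hat\rho_k-\rho_0)$, $k=1,\dots,K$, all belong to $\mathsf S$ with probability at least $1-\varepsilon$, and}
$$
\sqrt{n/K}\,\sigma r_3+\mu r_1(1+\sigma)+\mu\sigma r_2\leq\sigma\delta .
$$
\end{itemize}

\begin{theorem}[Oracle approximation and Gaussian inference]\label{thm:main}
Suppose R$(\delta)$ holds, and let $\Delta\in(0,1)$. Then, with probability at least $1-\varepsilon-\Delta^2$,
\begin{equation}\label{eq:oracle}
|\sqrt n(\hat\theta-\bar\theta)/\sigma|\leq 2\sqrt K\,\delta/\Delta .
\end{equation}
Moreover, with $\Phi$ the standard Gaussian distribution function and $A<1/2$ the best constant in the Berry--Esseen inequality,
\begin{equation}\label{eq:gauss}
\sup_{z\in\mathbb R}\Big|\Pr\big(\sqrt n(\hat\theta-\theta_0)/\sigma\leq z\big)-\Phi(z)\Big|
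\leq A(\kappa/\sigma)^3n^{-1/2}+\sqrt K\,\delta/\Delta+\varepsilon+\Delta^2 .
\end{equation}
\end{theorem}

The theorem of CNS assumes $n_k=n/K$ for all $k$. It has $4\sqrt K\delta/\Delta$ on the right side of (\ref{eq:oracle}), and $2\sqrt K\delta/\Delta$ as the second term in (\ref{eq:gauss}). It is therefore contained in Theorem~\ref{thm:main}.

CNS also consider targets near $\theta_0$, namely the functional of the infinite-dimensional projection and the perfectly localized functional. One statement covers both.

\begin{corollary}[Inference on nearby parameters]\label{cor:near}
Suppose R$(\delta)$ holds and $\sqrt n|\theta^\star-\theta_0|/\sigma\leq\eta$. Then
$$
\sup_{z\in\mathbb R}\Big|\Pr\big(\sqrt n(\hat\theta-\theta^\star)/\sigma\leq z\big)-\Phi(z)\Big|
\leq A(\kappa/\sigma)^3n^{-1/2}+2(K\delta^2)^{1/3}+\varepsilon+\eta/2 .
$$
\end{corollary}

The Gaussian approximation thus holds uniformly over any sequence of classes of laws on which these four terms vanish uniformly.

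\subsection{Sharpness of the oracle approximation}

The next result is not used in proving Theorem~\ref{thm:main}. It shows that a longer argument from the same hypotheses could not improve the constant in (\ref{eq:oracle}).

\begin{theorem}[Optimality of the constant]\label{thm:sharp}
Fix $K\geq2$, a sample size $n$ divisible by $K$, equal folds, and $c<2$. There exist a law $P$, a dictionary, a functional, parameter sets, and learners that satisfy R$(\delta)$ with $\varepsilon=0$ and some $\delta>0$, and there exists $\Delta\in(0,1)$, such that
$$
\Pr\big(|\sqrt n(\hat\theta-\bar\theta)/\sigma|>c\sqrt K\,\delta/\Delta\big)>\Delta^2 .
$$
\end{theorem}

\begin{remark}[Scope of the example]
The learners in the example are designed so that all folds have large errors on the same rare event. Better bounds may hold for particular learners, including Dantzig selectors. We make no optimality claim for (\ref{eq:gauss}).
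\end{remark}

\appendix

\section{Related Work}\label{sec:related}

\subsection{Non-asymptotic Analysis of DML}

The closest argument is that of CNS, which is the only earlier proof we know of the theorem as stated. We keep three of its features: convexity across folds, Markov's inequality, and the final comparison with the Berry--Esseen bound for the oracle. We replace its main step. That step consists of a lemma on the derivatives of the score, a Taylor expansion into three empirical processes and a drift, conditional moment bounds for each of the four, and a Cauchy--Schwarz inequality to recombine them. Here the three bounds in (\ref{eq:mu}) are added before any data enter, and an exact formula for the second moment of a sample mean does the rest. Avoiding the recombination also accounts for the better constant.

CNS compute conditional moments on the event that all $K$ errors lie in $\mathsf S$. This event depends on fold $k$ through the other learners, so their calculation needs a small additional step, in which it is enlarged to $\{\hat\xi_k\in\mathsf S\}$. Our remainder has the latter event built into its definition.

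\citet*{cns2023} prove a finite sample theorem for general learners under different hypotheses. Their error term grows linearly in the number of folds, and their theorem does not imply Theorem~\ref{thm:main}.

\subsection{Sample Splitting Lemmas}

Treating the change in the score as a single function is standard in asymptotic work; see \citet{dml2018}, \citet*{kennedy2020}, \citet[Lemma~1]{kennedy2022}, and, for a compact recent version, \citet[Lemma~C.1]{yu2026}. We take from \citet{dml2018} the device of freezing the training sample and maximizing over a non-random set of nuisance values. Fold-specific events are used, for example, by \citet[Appendix~C.1]{design2026}.

These arguments separate the bias from a centered empirical process, apply a conditional Chebyshev or Markov inequality on each fold, and then combine finitely many folds. To make the last step quantitative by a union bound, each fold must be given failure probability $\Delta^2/K$. The result is a bound of order $K\delta/\Delta$, in place of the required $\sqrt K\delta/\Delta$. Our proof omits the centering, the foldwise tail bounds, and the union bound.

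\subsection{Cross-Validation}

The use of convexity for averages of dependent sample means goes back to \citet[Section~5]{hoeffding1963}. \citet*{blum1999} compare the moments of $K$-fold cross-validation with those of a single hold-out. \citet*{nachum2025} exhibit learners for which the two have mean square errors of the same order. The preprint \citet{cvvar} bounds the variance inflation of cross-validation by $K$ for arbitrary folds, shows that $K$ is attained, and uses parity rules as extremal examples. The modular sums in our proof of Theorem~\ref{thm:sharp} are a device of the same kind, arranged to attain a tail bound for DML under R$(\delta)$.

\section{Notation and preliminaries}\label{sec:prelim}

We write $\|f\|_{P,q}=(\Ep|f(W)|^q)^{1/q}$ and take $\mathsf S$ to be measurable. The partition is non-random. If it is drawn independently of the data, then the bound on $\Ep R^2$ in (\ref{eq:chain}) holds conditionally on the partition, hence unconditionally, and nothing else changes.

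\medskip
\noindent\textbf{Independence.} If $\hat\xi$ and $V$ are independent and $g\geq0$ is measurable, then $\Ep g(\hat\xi,V)\leq\sup_\xi\Ep g(\xi,V)$. This follows by integrating over $V$ first.

\medskip
\noindent\textbf{Berry--Esseen inequality.} If $V_1,\dots,V_n$ are i.i.d.\ with mean $0$ and variance $1$, then
$$
\sup_{z\in\mathbb R}\Big|\Pr\Big(n^{-1/2}\sum_{i=1}^nV_i\leq z\Big)-\Phi(z)\Big|\leq A\,\Ep|V_1|^3\,n^{-1/2},
$$
where the best constant obeys $A\leq0.4748$ \citep{shevtsova2011}. We apply it only to the oracle. Its use cannot be avoided: with $\delta=\varepsilon=0$ and $\Delta\to0$, (\ref{eq:gauss}) is this inequality for $V_i=-\psi_0(W_i)/\sigma$.

\section{Proofs for Section~\ref{sec:main}}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}

\textbf{Step 1.} For non-random $\xi=(u,v)$, let $f_\xi=\psi_0(W)-\psi(W,\theta_0;\beta_0+u,\rho_0+v)$, so that $\hat\theta-\bar\theta=\sum_k w_k\mathbb{E}_{I_k}f_{\hat\xi_k}$. Multiplying out gives
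\begin{equation}\label{eq:f}
f_\xi=[m(W,b)-bb'\rho_0]'u+(Y-b'\beta_0)\,b'v-u'bb'v .
\end{equation}
For $\xi\in\mathsf S$, by (\ref{eq:normal}) and by adding the three bounds in (\ref{eq:mu}),
$$
|\Ep f_\xi|=|u'Gv|\leq\sigma r_3,\qquad \sd(f_\xi)\leq\tau:=\mu r_1(1+\sigma)+2\mu\sigma r_2 .
$$
Put $R_k=1(\hat\xi_k\in\mathsf S)\,\mathbb{E}_{I_k}f_{\hat\xi_k}$ and $R=\sum_kw_kR_k$. Then
\begin{equation}\label{eq:chain}
\Ep R^2\leq\sum_{k}w_k\,\Ep R_k^2
\leq\sum_{k}w_k\sup_{\xi\in\mathsf S}\Big\{(\Ep f_\xi)^2+\frac{\Var f_\xi}{n_k}\Big\}
\leq\sigma^2r_3^2+\frac{K\tau^2}{n}
\leq\frac{4K\sigma^2\delta^2}{n}.
\end{equation}
The four inequalities use, in order, convexity of the square; independence of $\hat\xi_k$ from the i.i.d.\ observations in $I_k$; the identity $w_k/n_k=1/n$; and the bound $\sqrt{n/K}\,\sigma r_3+\tau\leq2\sigma\delta$ implied by R$(\delta)$.

By Markov's inequality, $\sqrt n|R|/\sigma$ exceeds $t:=2\sqrt K\delta/\Delta$ with probability at most $\Delta^2$. Since $R=\hat\theta-\bar\theta$ with probability at least $1-\varepsilon$, this proves (\ref{eq:oracle}).

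\medskip
\noindent\textbf{Step 2.} Let $Z=\sqrt n(\bar\theta-\theta_0)/\sigma$. By (\ref{eq:oracle}), for every $z$,
$$
\Pr(Z\leq z-t)-\varepsilon-\Delta^2\ \leq\ \Pr\big(\sqrt n(\hat\theta-\theta_0)/\sigma\leq z\big)\ \leq\ \Pr(Z\leq z+t)+\varepsilon+\Delta^2 .
$$
By the Berry--Esseen inequality and $\Phi'\leq1/2$, both $\Pr(Z\leq z\pm t)$ lie within $A(\kappa/\sigma)^3n^{-1/2}+t/2$ of $\Phi(z)$. This proves (\ref{eq:gauss}). \qed

\subsection{Proof of Corollary~\ref{cor:near}}

Replacing $\theta_0$ by $\theta^\star$ shifts $z$ by at most $\eta$, which changes $\Phi(z)$ by at most $\eta/2$. If $0<K\delta^2<1$, take $\Delta=(K\delta^2)^{1/6}$ in (\ref{eq:gauss}). If $\delta=0$, let $\Delta\to0$. If $K\delta^2\geq1$, the claimed bound exceeds one. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $s=n/K$ be the fold size, let $N$ be a large even integer, and put $q=s^{K-1}/N$ and $\lambda=q^{-1/4}$. Limits are taken as $N\to\infty$ with $n$ and $K$ fixed.

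\medskip
\noindent\textbf{Step 1.} Let $X$ be uniform on $\{0,\dots,N-1\}$, let $Y=1$, and let $m(W,\gamma)=(-1)^X\gamma(X)$. The dictionary $b_j(x)=1(x=j)-1/N$, $0\leq j<N$, spans the functions with mean zero. Hence we may take $\beta_0=0$, and we have $b'\rho_0=(-1)^X$, $\theta_0=0$, and $\sigma=1$.

Take $T_\beta=\{\beta:\max_x|b(x)'\beta|\leq1\}$ and $T_\rho=\mathbb R^N$. The three variables in (\ref{eq:mu}) are $0$, $b'v$, and $(b'u)(b'v)$, and $|b'u|\leq1$ on $\mathsf S$. So (\ref{eq:mu}) holds with $\mu=1$.

\medskip
\noindent\textbf{Step 2.} From the data outside $I_k$, form
$$
B_k=\Big\{-\sum_{j\neq k}X_{i_j}\bmod N:\ i_j\in I_j\text{ for each }j\neq k\Big\},\qquad h_k=1_{B_k}-|B_k|/N .
$$
Since $|B_k|/N\leq q$, the function $h_k$ has mean zero, $|h_k|\leq1$, and $\|h_k\|_{P,2}^2\leq q$. Choose the learners so that $b'\hat\beta_k=-h_k$ and $b'\hat\rho_k=b'\rho_0+\lambda h_k$. Then R$(\delta)$ holds with $\varepsilon=0$, $r_1=\sqrt q$, $r_2=\lambda\sqrt q$, $r_3=\lambda q$, and
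$$
\delta=\sqrt s\,\lambda q+2\sqrt q+\lambda\sqrt q=q^{1/4}(1+o(1)).
$$
By (\ref{eq:f}), $f_{\hat\xi_k}=\lambda(h_k+h_k^2)\geq\lambda(2\cdot1_{B_k}-3q)$.

\medskip
\noindent\textbf{Step 3.} For each $(i_1,\dots,i_K)\in I_1\times\dots\times I_K$, consider the event $X_{i_1}+\dots+X_{i_K}\equiv0\pmod N$. These $s^K$ events each have probability $1/N$. They are pairwise independent, because of two distinct sums each contains a uniform variable absent from the other. By Bonferroni's inequality, their union $\mathcal A$ satisfies
$$
\Pr(\mathcal A)\geq sq-(sq)^2/2>sq(1-sq)=:\Delta^2 ,
$$
where $\Delta\in(0,1)$ for large $N$. On $\mathcal A$, every fold $I_k$ contains an observation in $B_k$, so $\hat\theta-\bar\theta\geq\lambda(2/s-3q)$. Therefore, on $\mathcal A$,
$$
\frac{\sqrt n(\hat\theta-\bar\theta)/\sigma}{\sqrt K\delta/\Delta}
\geq\frac{\sqrt s\,q^{-1/4}(2/s-3q)\sqrt{sq(1-sq)}}{q^{1/4}(1+o(1))}\longrightarrow2 .
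$$
The lower bound is non-random and exceeds $c$ for large $N$. \qed

\end{document}
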